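# Online Max-Min Allocation in Random Order: Tight Loss Bounds from the Leximin Profile

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online max-min allocation with stochastic arrivals admits a competitive ratio of $1-\epsilon$ when the optimum $\rho$, measured in units of the largest normalized bid, is $\Omega(\epsilon^{-2}\log n)$. This condition treats all $n$ providers as bottlenecks, and the guarantee promises none of them more than the poorest one is due. We remove both limitations.

We define an explicit quantity $\mathcal R(u)\le 4\sqrt{\rho\ln n}$ from the vector $u$ of offline leximin shares. For indivisible requests in random order, a polynomial-time algorithm with no parameters loses $O(\mathcal R(u))$ in expectation. For example, if only $q$ providers have shares below $2\rho$, the loss is $O(\sqrt{\rho\log q}+\log n)$. The same algorithm gives every provider her own leximin share in expectation, up to an analogous loss. Both bounds are optimal in random order, up to an absolute constant factor, for each vector $u$ with $\rho\ge1$. We also derive guarantees for i.i.d. requests from an unknown distribution.

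## 1. INTRODUCTION

A platform that routes requests to providers has to keep all of its providers in business. Gollapudi and Panigrahi [6] modeled this task as an online max-min problem. Each provider has a revenue target, requests come from an unknown distribution, and the platform maximizes the smallest fraction of a target that is met. Their main theorem gives a competitive ratio of $1-\epsilon$ for small bids. That theorem and its successors describe a market only by its optimum and its number of providers, which can be a coarse description.

- An advertising exchange may have a few campaigns that are hard to serve and many that are not. The known loss bound is the same as if all campaigns were hard to serve.
- In a data market, one niche provider may match very few queries. The max-min optimum is then small, and approximating it says little about anyone else.

The *leximin* allocation captures both situations. It maximizes the smallest coverage, then the second smallest, and so on. We call a provider's value in this allocation her *share*, and we call the sorted vector of shares $u=(u_1\le\dots\le u_n)$ the *profile*. Values are scaled so that a request is worth at most 1, and $\rho=u_1$ is the fractional max-min optimum. We show that the cost of deciding online is governed by

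$$
\mathcal R(u)=\int_0^{u_1}H(y)\,dy,\qquad H(y)=\min\left\{1,\ \max_{2\le l\le n}\frac{\ln l}{(\sqrt{u_l}-\sqrt y)^2}\right\}. \tag{1}
$$

Informally, $H(y)$ is the fraction of the input during which a provider with only $y$ units of uncontested supply can be mistaken for an unlucky richer provider.

### 1.1 Contributions

1. **A smaller max-min loss.** For indivisible requests in random order, we obtain expected objective at least $\rho-300\,\mathcal R(u)$ (Theorem 1). Up to the constant factor, this is never worse than the best previous loss bound, $O(\sqrt{\rho\log n})$. If at most $q$ providers have shares below $(1+g)\rho$, a ratio of $1-\epsilon$ needs only
$$\rho=\Omega\left(\frac{\log q}{\epsilon^2}+\frac{\log n}{g\epsilon}\right).$$
The algorithm is not given $\epsilon$, the optimum, the profile, the largest bid, or the number of requests. Corollary 7 treats the i.i.d. model of [6].

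2. **A guarantee for every provider.** Let $u^{[i]}$ be the profile with the entries smaller than $u_i$ deleted. The same algorithm gives provider $i$ expected value $u_i-O(\mathcal R(u^{[i]}))$. With high probability, all providers simultaneously receive $u_i-O(\sqrt{u_i\log n})$.

3. **A matching lower bound for each profile.** For every $u$ and every $i$ with $u_i\ge1$, any online algorithm loses $\Omega(\mathcal R(u^{[i]}))$ for a provider of share $u_i$ on some random-order instance with profile $u$ (Theorem 8). This holds even if the algorithm knows $u$ and may split requests.

### 1.2 Related Work

The proof of Theorem 1 in [6] uses an exponential reward function and rests on a lower bound for the optimum, which is inequality (1) there. With their parameters set to $\alpha=\beta=2/\epsilon$, it gives ratio $1-\epsilon$ once the normalized optimum is at least $2\epsilon^{-2}\ln n$. We compare with this form of the theorem. The hypothesis printed in [6] cannot suffice by itself, since scaling up all targets makes it true without changing the problem.

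Conditions of order $\epsilon^{-2}\log(n/\epsilon)$ appear for more general allocation problems in [1, 5, 7]. Kawase and Sumita [10] study asymptotic ratios for max-min allocation. The closest result is due to Hajiaghayi, Khani, Panigrahi and Springer [8]. They obtain $(1-\epsilon)\rho-O(\epsilon^{-1}\log n)$ in random order, and show that ratio $1-\epsilon$ requires $\rho=\Omega(\epsilon^{-1}\log n)$ in the worst case. Regret for generalized-mean welfare is studied in [3, 14]. To our knowledge, none of this work adapts to the profile or guarantees individual leximin shares.

Our algorithm applies the method of Kesselheim, Radke, Tönnis and Vöcking [11] to the leximin objective: solve the problem seen so far, and round the newest request. The backward exposure of the arrival order also comes from that line of work. Our contribution is the profile-dependent analysis and the proof that it is tight.

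Coordinate-wise approximation of the leximin vector goes back to Kleinberg, Rabani and Tardos [12]. Lemma 4 is akin to the monotonicity properties of leximin in [13]. Bounds that depend on a gap and an effective number of competitors are known for prediction with expert advice [4]. Our lower bound nests the public and private requests of [8] in a tree. Hidden roots and label-swapping arguments are also used for load balancing; see Ayvazo and Cohen [2] and the work they discuss.

### 1.3 Problem Formulation

There is a set $D$ of $n$ providers with targets $T_i>0$, and a set $Q$ of $m$ requests with bids $b_{ij}\ge0$. Let $\gamma$ be an upper bound on all ratios $b_{ij}/T_i$, and define the *values* $v_{ij}=b_{ij}/(\gamma T_i)\in[0,1]$. The number $\gamma$ is used only in the analysis. Provider $i$ is a *bidder* for $j$ if $v_{ij}>0$.

Each request is assigned irrevocably to one provider on arrival. We write $X_i$ for the total value that provider $i$ receives, so her coverage is $\gamma X_i$. The Max-Min objective is $\min_iX_i$. As in [6], we omit budgets, which only truncate this objective at a fixed number.

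A *fractional allocation* of $S\subseteq Q$ has $x_{ij}\ge0$ and $\sum_ix_{ij}=1$ for $j\in S$. It gives provider $i$ the value $\sum_{j\in S}v_{ij}x_{ij}$. It is *leximin* if its sorted vector of values is lexicographically largest. By convexity, each provider has the same value in all leximin allocations of $S$, and we denote it by $N_i(S)$. The shares are $u_i=N_i(Q)$, indexed in nondecreasing order for the analysis. The benchmark $\rho=u_1$ is at least the integral optimum. We set $\mathcal R=0$ for a profile with one entry, and write $z_+=\max(z,0)$.

In the *random-order* model, $Q$ is arbitrary and arrives in uniformly random order. A sequence of i.i.d. requests has this form once we condition on its multiset.

## 2. THE MAX-MIN PROBLEM

The analysis of an exponential reward function balances two errors through a single learning rate. One of them grows with $\log n$, however well most providers are supplied. We avoid choosing a rate by re-solving the offline problem after every arrival.

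An arbitrary max-min solution is a poor guide for this purpose. It may hold well-supplied providers at the minimum level, where rounding noise can push any of them below it. A leximin solution preserves their surplus, and the surplus absorbs the noise.

Let $S_s$ be the set of the first $s$ requests. When the $s$-th request $j$ arrives, the Leximin algorithm takes two steps.

1. Compute a leximin allocation $x$ of $S_s$. Use a rule that depends only on the multiset of value vectors and treats identical requests identically.
2. Assign $j$ to provider $i$ with probability $x_{ij}$, using fresh randomness.

Step 1 takes polynomial time by the usual sequence of linear programs.

### 2.1 Analysis of the Leximin Algorithm

**Assumption.** Values lie in $[0,1]$ and requests arrive in random order. No lower bound on the optimum is assumed.

**THEOREM 1.** *The Leximin algorithm has the following guarantees.*

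*(a) $\mathbb E[\min_iX_i]\ge\rho-300\,\mathcal R(u)$.*

*(b) $\mathbb E[X_i]\ge u_i-300\,\mathcal R(u^{[i]})$ for every provider $i$.*

*(c) For every $\eta\in(0,1)$, with probability at least $1-\eta$, all providers satisfy $X_i\ge u_i-8\sqrt{u_i\ln(3n/\eta)}$.*

The proof compares each prefix solution with the final leximin allocation. A provider's prefix value can be low only if someone with at least her share has been unlucky. Moreover, a richer provider must be more unlucky to cause the same shortfall.

Call a nonempty set $U\subseteq D$ an *upper set* if $l\in U$ and $u_{l'}\ge u_l$ imply $l'\in U$. For $0<\beta\le\min_{l\in U}u_l$, define

$$
G(y,t)=\min\Big\{1,\sum_{l\in U}e^{-t(\sqrt{u_l}-\sqrt y)^2/4}\Big\},\qquad J(U,\beta)=\int_0^\beta\!\!\int_0^1G(y,t)\,dt\,dy .
$$

The main estimate is the following.

**LEMMA 2.** *For every upper set $U$ and every $0<\beta\le\min_{l\in U}u_l$,*
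$$\mathbb E\big(\beta-\min_{l\in U}X_l\big)_+\le4J(U,\beta).$$

A provider who is alone at her level needs a finer estimate, since her expected loss can be far below $\sqrt{u_i}$.

**LEMMA 3.** *Suppose that $u_i>0$, that no other provider has share $u_i$, and that $U=\{l:u_l>u_i\}$ is nonempty. Then $u_i-\mathbb E[X_i]\le J(U,u_i)+216\,\mathcal R(u^{[i]})$.*

We also use an elementary property of leximin allocations.

> **(P)** A request that has a bidder is allocated entirely among those of its bidders whose total value is smallest.

If this failed, moving a small piece of the request to a poorest bidder would improve the allocation. We first derive the theorem from the two lemmas.

**PROOF OF THEOREM 1.** Give the members of an upper set $U$ distinct integer labels $k(l)\ge2$, and put $M(y)=\max_{l\in U}\ln k(l)/(\sqrt{u_l}-\sqrt y)^2$. Then $G(y,t)\le\sum_{k\ge2}k^{-t/(4M(y))}$. Splitting the integral at $t=8M(y)$ gives

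$$
\int_0^1G(y,t)\,dt\le8M(y)+\sum_{k\ge2}\frac{4M(y)}{k^2\ln k}\le12M(y).
$$

Since also $G\le1$,

$$
J(U,\beta)\le12\int_0^\beta\min\{1,M(y)\}\,dy. \tag{2}
$$

Fix $i$. We may assume $u_i>0$. Let $W=\{l:u_l\ge u_i\}$.

Suppose first that another provider has share $u_i$. Label each member of $W$ by one plus her position in $u^{[i]}$. The first two positions have equal shares, and $\ln(l+1)\le2\ln l$ for $l\ge2$. Hence (2) gives $J(W,u_i)\le24\mathcal R(u^{[i]})$. Lemma 2 now proves (b), and also (a) when $i=1$.

Suppose next that $i$ is alone at her level and that $U=W\setminus\{i\}$ is nonempty. Label the members of $U$ by their positions in $u^{[i]}$. Then $J(U,u_i)\le12\mathcal R(u^{[i]})$, and Lemma 3 proves (b) with constant 228. If $i=1$, property (P) shows that her share is her total value for all requests. Thus $X_1\le\rho$ always, and

$$
\rho-\min_lX_l\le(\rho-X_1)+\big(\rho-\min_{l\in U}X_l\big)_+ .
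$$

Taking expectations proves (a) with constant $228+48\le300$.

Finally, if $W=\{i\}$, then Lemma 4 and identity (3) below give $\mathbb E[X_i]\ge u_i$. Part (c) is proved in the appendix. □

We turn to Lemma 2. Fix a leximin allocation $x^*$ of $Q$, and let

$$A_i(S)=\sum_{j\in S}v_{ij}x^*_{ij}$$

be the part of provider $i$'s share that lies in $S$.

**LEMMA 4.** *For every $S\subseteq Q$ and every $i$, we have $N_i(S)\ge\min\{A_l(S):u_l\ge u_i\}$.*

**PROOF.** Let $U=\{l:u_l\ge u_i\}$, let $\nu=\min_{l\in U}N_l(S)$, and let $V\subseteq U$ be the set of providers attaining $\nu$. Let $S'$ consist of the requests $j\in S$ with $v_{lj}x^*_{lj}>0$ for some $l\in V$.

By (P) for $x^*$, all bidders for a request of $S'$ lie in $U$. One of them lies in $V$. By (P) again, a leximin allocation of $S$ gives all of $S'$ to $V$.

Reallocate $S'$ according to $x^*$. Nobody outside $V$ loses value, and each $l\in V$ now has at least $A_l(S)$. If $A_l(S)>\nu$ for all $l\in V$, this would be a Pareto improvement, which is impossible. So some $l\in V$ has $A_l(S)\le\nu\le N_i(S)$. □

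A *$t$-sample* is either a uniformly random subset of $Q$ of size $tm$, or a subset containing each request independently with probability $t$. Put $\Lambda_i=\sum_{s=1}^mN_i(S_s)/s$.

**LEMMA 5.** *We have*
$$\mathbb E[X_i]=\mathbb E[\Lambda_i],\qquad u_i=\sum_{s=1}^m\mathbb E[A_i(S_s)]/s. \tag{3}$$
*For $0\le y\le\mu$,*
$$\mathbb P[\Lambda_i\ge\mu,\ X_i\le y]\le e^{-(\sqrt\mu-\sqrt y)^2}. \tag{4}$$
*For a $t$-sample $S$ and $0\le y\le u_i$,*
$$\mathbb P[A_i(S)\le ty]\le e^{-t(\sqrt{u_i}-\sqrt y)^2}. \tag{5}$$

The proof is a Chernoff argument and appears in the appendix.

**PROOF OF LEMMA 2.** For $l\in U$, define an intermediate level $\mu_l$ by $\sqrt{\mu_l}=(\sqrt\beta+\sqrt{u_l})/2$. Measure the shortfall of a set $S$ by

$$
\delta(S,t)=\max_{l\in U}\Big(1-\frac{A_l(S)}{t\mu_l}\Big)_+\in[0,1].
$$

Let $S$ be a $t$-sample and let $0\le y<\beta$. If $\beta(1-\delta(S,t))\le y$, then $A_l(S)\le t\mu_ly/\beta$ for some $l\in U$. Since $\sqrt{\mu_ly/\beta}\le(\sqrt y+\sqrt{u_l})/2$, inequality (5) bounds the probability of this event by $G(y,t)$. Integrating over $y$,

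$$
\beta\,\mathbb E[\delta(S,t)]\le\int_0^\beta G(y,t)\,dy. \tag{6}
$$

Let $\bar\delta=\frac1m\sum_s\delta(S_s,s/m)$. As $G$ is nonincreasing in $t$, we get $\beta\,\mathbb E[\bar\delta]\le J(U,\beta)$.

For $i\in U$, every provider $l$ with $u_l\ge u_i$ lies in $U$ and has $\mu_l\ge\mu_i$. Lemma 4 therefore gives

$$\Lambda_i\ge\mu_i(1-\bar\delta)\qquad\text{for all } i\in U.$$

Fix $y\in[0,\beta)$ and put $y'=(\beta+y)/2$. If $2\beta\bar\delta\le\beta-y$, then $\Lambda_i\ge\mu_iy'/\beta$ for all $i\in U$. Using $\sqrt{y'}\ge(\sqrt\beta+\sqrt y)/2$ and $y'\ge\beta/2$,

$$
\sqrt{\mu_iy'/\beta}-\sqrt y=(\sqrt{y'}-\sqrt y)+\frac{\sqrt{u_i}-\sqrt\beta}{2}\sqrt{y'/\beta}\ \ge\ \frac{\sqrt{u_i}-\sqrt y}{\sqrt8}.
$$

By (4) and a union bound,

$$
\mathbb P\big[\min_{i\in U}X_i\le y\big]\le\mathbb P[2\beta\bar\delta>\beta-y]+G(y,\tfrac12).
$$

Now integrate over $y\in[0,\beta)$. The first term contributes at most $2\beta\,\mathbb E[\bar\delta]\le2J(U,\beta)$. So does the second, because $G(y,\frac12)\le2\int_0^1G(y,t)\,dt$. □

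Lemma 3 reuses (6), and its proof is in the appendix.

### 2.2 Consequences

**COROLLARY 6.** *We always have $\mathcal R(u)\le4\sqrt{\rho\ln n}$. If $\rho,g>0$ and at most $q$ shares are below $(1+g)\rho$, then*
$$\mathcal R(u)\le4\sqrt{\rho\ln q}+\frac{4\ln n}{g}.$$
*In that case the algorithm has expected competitive ratio at least $1-\epsilon$ in random order once $\rho\ge C(\epsilon^{-2}\ln q+(g\epsilon)^{-1}\ln n)$, for an absolute constant $C$.*

**PROOF.** Write $z=\rho-y$, and use $(\sqrt a-\sqrt y)^2\ge(a-y)^2/(4a)$ for $a\ge y$. The indices $l\le q$ contribute at most
$$\int_0^\infty\min\{1,4\rho\ln q/z^2\}\,dz=4\sqrt{\rho\ln q}.$$
The other indices contribute at most
$$\int_0^\rho\frac{4(1+g)\rho\ln n}{(g\rho+z)^2}\,dz=\frac{4\ln n}{g}.$$
Applying the first estimate to all indices gives the general bound. The ratio follows from Theorem 1(a). □

The loss can also be independent of both $n$ and $\rho$. If $u_l\ge\rho(1+\ln l)$ for all $l$, then $(\sqrt{u_l}-\sqrt\rho)^2\ge\rho(\ln l)/8$ for $l\ge2$, so $\mathcal R(u)\le8$. At the other extreme, equal shares give $\mathcal R(u)\ge\min\{\rho,\sqrt{\rho\ln n}\}$, and our max-min bound has the same order as the earlier ones.

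For i.i.d. requests, Theorem 1 holds conditionally on the realized multiset. We can also express the guarantee through the distribution. Its *expected instance* has one request for each type $\xi$, with values $m\,\mathbb P[\xi]\,v_i(\xi)$. Let $\bar u$ be the profile of this instance. Then $\bar u_1$ is the normalized value of the linear program used in [6], and it is at least the expected offline optimum.

**COROLLARY 7.** *For $m$ i.i.d. requests from an unknown distribution with finite support in $[0,1]^n$,*
$$\mathbb E[\min_iX_i]\ge\bar u_1-96\,\mathcal R(\bar u)-192\sqrt{\bar u_1}.$$

**PROOF.** Assume $\bar u_1>0$. Let $x^*$ split each request as a leximin allocation of the expected instance splits its type. Lemma 4 used only property (P) of $x^*$, so it holds with $\bar u$ in place of $u$. Inequality (5) holds for $S_s$ because $A_i(S_s)$ is a sum of independent variables in $[0,1]$. Inequality (4) holds by conditioning on the multiset. Hence Lemma 2 holds with $\bar u$.

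Apply it with $U=D$ and $\beta=\bar u_1$, and use (2) with labels $l+1$. The indices $l\ge2$ contribute at most $2\mathcal R(\bar u)$ to the integral. Index 1 contributes at most $4\sqrt{\bar u_1}$, by the calculation in Corollary 6. □

## 3. THE LOWER BOUND

We now fix a profile $u$ with $n\ge2$ and $\rho\ge1$, and construct hard instances with exactly this profile. The provider of *rank* $l$ will have share $u_l$. The provider of rank 1, whom we call the *victim*, needs every request that she values. Some of those requests have other bidders, and the algorithm wastes part of them until it identifies her.

A *private stock* of size $p$ consists of $\lfloor p\rfloor$ requests of value 1, together with one *odd* request of value $p-\lfloor p\rfloor$ if $p$ is not an integer. Only the holder of the stock bids for these requests.

**The star instance.** Choose $k\ge2$ to maximize $(\ln k)/u_k$. Assign ranks $1,\dots,k$ uniformly at random to $k$ fixed providers. There are $\lceil\rho\rceil$ public requests, each worth $\rho/\lceil\rho\rceil$ to each of these providers. The victim has no private stock. Every other rank $l\le n$ has a stock of size $u_l$.

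**The tree instance.** Many providers can be confused with the victim for a short time, and fewer for a longer time. A tree lets us add up the losses from these different scales.

Let $n_{-1}=1$ and $n_r=2^{2^r}$ for $r\ge0$. Let $h$ be the largest index with $n_h\le n$. For $0\le r\le h$, put

$$d_r=\max\{u_{n_r}-\rho,\ \sqrt{\rho2^r}\}.$$

This sequence is nondecreasing. Call $r$ *near* if $d_r\le\rho/8$. Group the near indices by $\lfloor\log_2d_r\rfloor$, and *select* the largest index of each group. Set $w_r=2^{\lfloor\log_2d_r\rfloor}$ for selected $r$, and $w_r=0$ otherwise. The nonzero $w_r$ are increasing powers of two, so

$$
w_0+\dots+w_r\le2d_r\quad\text{for selected }r,\qquad\sum_rw_r\le\rho/4. \tag{7}
$$

Take a rooted tree in which each node of depth $r\le h$ has $k_r=n_r/n_{r-1}$ children. There are $n_{r-1}$ nodes of depth $r$. The $n_h$ leaves are providers. Each node of depth $r\le h$ issues $w_r$ public requests, worth 1 to every leaf below it.

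A *placement* is a bijection from the ranks $1,\dots,n_h$ to the leaves such that, for each $r$, the ranks $1,\dots,n_r$ lie in distinct subtrees rooted at depth $r+1$. Placements exist: insert the ranks in increasing order, each into a still empty subtree of the required depth. We choose a placement uniformly at random.

Each subtree rooted at depth $r$ contains exactly one rank that is at most $n_{r-1}$. We call it the *owner* of the subtree's root. Rank $l\le n$ receives a private stock of size

$$p_l=u_l-\sum_{0\le r\le h:\ l\le n_{r-1}}w_r ,$$

which is positive by (7). Ranks above $n_h$ belong to fixed providers outside the tree.

### 3.1 Analysis of the Instances

Both instances have profile $u$. Indeed, giving each request to its bidder of least rank yields the values $u$. Each request is worth the same to all its bidders, and for every $l$ the ranks $1,\dots,l$ hold all requests that any of them values. So in any allocation the $l$ smallest values sum to at most $u_1+\dots+u_l$, which shows that this allocation is leximin.

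**THEOREM 8.** *There is an absolute constant $c>0$ with the following property. Let $u$ be any profile and let $u_i\ge1$. For every randomized online algorithm, even one that knows $u$ and $m$ and may split requests, there is a random-order instance with values in $[0,1]$ and profile $u$ in which a provider of share $u_i$ has expected value at most $u_i-c\,\mathcal R(u^{[i]})$. In particular, if $\rho\ge1$, some instance with profile $u$ has $\mathbb E[\min_lX_l]\le\rho-c\,\mathcal R(u)$.*

We generate the order by independent uniform arrival times in $[0,1]$, and we let the algorithm see these times. The first lemma says how long the victim stays hidden.

**LEMMA 9.** *Stocks of sizes $p_1,\dots,p_k$, where $k\ge2$, are assigned to $k$ candidates by a uniformly random bijection. An observer sees their private arrivals up to time $t$ and guesses who holds the first stock. The guess is wrong with probability at least $1/222$ in each of these cases:*

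*(i) $p_1=0$, all $p_l\le K$ for some $K\ge1$, and $t\le\frac1{24}\min\{1,(\ln k)/K\}$;*

*(ii) with $P=\lfloor p_1\rfloor$, all $\lfloor p_l\rfloor\in[P,P+\Delta]$ for some $0<\Delta\le P$, and $t\le\frac1{24}\min\{1,P(\ln k)/\Delta^2\}$.*

The second lemma divides $\mathcal R(u)$ between the two instances. Both lemmas are proved in the appendix.

**LEMMA 10.** $\displaystyle\mathcal R(u)=O\Big(\rho H(0)+\sum_{r\ \mathrm{near}}\rho2^r/d_r\Big).$

**PROOF OF THEOREM 8.** It suffices to treat $i=1$. For general $i$, use the construction for $u^{[i]}$ and give each poorer provider only a private stock. A profile with one entry is realized by a private stock alone.

The victim's values sum to $\rho$. Her loss is therefore at least the value of her public requests that is given to others. We regard the way the algorithm splits such a request as a randomized guess of her identity.

In the star, apply Lemma 9(i) with $K=u_k$. Each public request that arrives before time $H(0)/24$ loses at least a $1/222$ fraction in expectation. The expected loss is $\Omega(\rho H(0))$.

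In the tree, fix a selected $r$ and consider the victim's ancestor at depth $r$. The candidates are the owners of its $k_r$ children. Apart from the victim, their ranks lie in $(n_{r-1},n_r]$.

Permuting the candidates' ranks gives another placement with the same candidates. For $r'\ge r$, the set of leaves of rank at most $n_{r'}$ does not change. For $r'<r$, all candidates have the same ancestor at depth $r'+1$. We may therefore condition on the placement up to this permutation, which remains uniform. All arrivals other than the candidates' private ones are then independent of the permutation and of those private arrivals.

Since $r$ is near, $\rho\ge64$. By (7), $P=\lfloor p_1\rfloor\ge\rho/2$, and every other candidate rank $l$ satisfies

$$0\le p_l-p_1=u_l-\rho+w_0+\dots+w_r\le3d_r.$$

So Lemma 9(ii) applies with $\Delta=4d_r\le P$. We have $\ln k_r\ge2^r/3$ and $\rho2^r\le d_r^2$, so the lemma covers all times up to $t_r=\rho2^r/(2304\,d_r^2)$. The ancestor's $w_r\ge d_r/2$ requests thus cause an expected loss of at least $w_rt_r/222=\Omega(\rho2^r/d_r)$.

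Different depths involve different requests, so these losses add. Within a group of near indices, the terms $\rho2^r/d_r$ sum to at most four times the selected term. The expected loss in the tree is therefore $\Omega(\sum_{r\text{ near}}\rho2^r/d_r)$.

By Lemma 10, one of the two random instances causes expected loss $\Omega(\mathcal R(u))$. Averaging over the assignment of ranks yields a fixed instance. □

## 4. CONCLUSIONS

For every profile with $\rho\ge1$, we determined the best possible expected loss in random order up to a constant factor, both for the max-min objective and for each provider. One algorithm attains all of these bounds without knowing the profile. The constants are not optimized, and the matching lower bound is proved only for random order. The algorithm also solves linear programs at every arrival. It remains open whether a rule as inexpensive as the reward function of [6] can achieve the same guarantees.

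## APPENDIX

**Proof of Lemma 5.** Expose the requests and the algorithm's random choices from position $m$ down to position 1. The positions after $s$ determine $S_s$ and the assignments made at those positions. Conditionally on them, the $s$-th request is uniform in $S_s$. So the value $Y_s\in[0,1]$ that provider $i$ gains at step $s$ has conditional mean $N_i(S_s)/s$. Together with $\mathbb E[A_i(S_s)]=su_i/m$, this proves (3).

For $\lambda>0$ and $Y\in[0,1]$, convexity gives $e^{-\lambda Y}\le1-(1-e^{-\lambda})Y$. Applying this conditionally at each step,

$$\mathbb E\exp\big((1-e^{-\lambda})\Lambda_i-\lambda X_i\big)\le1.$$

The probability in (4) is thus at most $\exp(\lambda y-(1-e^{-\lambda})\mu)$. For $0<y<\mu$, take $e^\lambda=\sqrt{\mu/y}$ and use $\lambda\le e^\lambda-1$ to obtain (4). For $y=0$, let $\lambda\to\infty$. The case $y=\mu$ is trivial.

The same calculation gives (5) from $\mathbb E[e^{-\lambda A_i(S)}]\le\exp(-(1-e^{-\lambda})tu_i)$. This bound is immediate for independent summands. It extends to samples of fixed size by [9, Theorem 4], which states that the expectation of a continuous convex function of a sample sum is no larger without replacement than with replacement. □

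**Proof of Lemma 3.** Put $\beta=u_i$ and $g=u_{i+1}-u_i$. Define $\mu_l$ and $\delta$ for $U$ and $\beta$ as in the proof of Lemma 2. Let $\mu=\mu_{i+1}$ and $\kappa=\mu-\beta$, so that $\kappa\ge g/4$.

Let $S(t)$ contain each request independently with probability $t$. Since $\int_0^1\binom ms t^{s-1}(1-t)^{m-s}dt=1/s$, identity (3) gives

$$
u_i-\mathbb E[X_i]=\int_0^1\mathbb E\big[A_i(S(t))-N_i(S(t))\big]\frac{dt}t .
$$

We drop the argument $S(t)$. Lemma 4 gives $N_i\ge(1-\delta)\min\{A_i,t\mu\}$, and hence

$$A_i-N_i\le\delta A_i+(A_i-t\mu)_+.$$

By (P), no request contributes both to $A_i$ and to some $A_l$ with $l\in U$. So $\delta$ and $A_i$ are independent, and $\mathbb E[\delta A_i]/t=\beta\,\mathbb E[\delta]$. By (6), this term integrates to at most $J(U,\beta)$.

It remains to bound $I=\int_0^1\mathbb E(A_i/t-\beta-\kappa)_+\,dt$. The variable $A_i$ has mean $t\beta$, variance at most $t\beta$, and fourth central moment at most $3(t\beta)^2+t\beta$. Using $(z-\kappa)_+\le z^4/\kappa^3$ for the last entry, the integrand is at most

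$$
\min\Big\{\beta,\ \sqrt{\beta/t},\ \kappa^{-3}\big(3\beta^2t^{-2}+\beta t^{-3}\big)\Big\}.
$$

The first two entries give $I\le\min\{\beta,2\sqrt\beta\}$. If $\kappa\le\beta$, use the second entry up to $t=\beta/\kappa^2$ and the third afterwards, which gives $I\le5\beta/\kappa+\kappa/(2\beta)$. If $\kappa>\beta$, use the first entry up to $t=1/\kappa$ and the third afterwards, which gives $I\le3\beta/(2\kappa)+3\beta^2/\kappa^2$. In both cases $I\le6\beta/\kappa$. Therefore

$$I\le24\min\{\beta,\sqrt\beta,\beta/g\}.$$

To compare this with $\mathcal R(u^{[i]})$, keep only the term $l=2$ in (1). Write $a=\beta+g$ and $z=\beta-y$, so that $(\sqrt a-\sqrt y)^2\le(g+z)^2/a$. Then

$$
\mathcal R(u^{[i]})\ge\int_0^\beta\frac{a\ln2}{(g+\sqrt a+z)^2}\,dz=\frac{\beta\ln2}{g+\sqrt a+g/\sqrt a+1}.
$$

The denominator is at most $g+2\sqrt a+1\le2(g+\sqrt\beta+1)$. Thus $\mathcal R(u^{[i]})\ge\frac19\min\{\beta,\sqrt\beta,\beta/g\}$, and $I\le216\,\mathcal R(u^{[i]})$. □

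**Proof of Theorem 1(c).** Let $Z_s=\max_l\big(\sqrt{su_l/m}-\sqrt{A_l(S_s)}\big)_+$. By (5), $\mathbb P[Z_s\ge z]\le ne^{-z^2}$, so $\mathbb E[e^{Z_s^2/2}]\le n+1$. Put $\bar Z=\sum_sZ_s/(2\sqrt{sm})$. The weights sum to at most 1, so Jensen's inequality gives $\mathbb E[e^{\bar Z^2/2}]\le n+1$.

By Lemma 4,

$$N_i(S_s)\ge\big(\sqrt{su_i/m}-Z_s\big)_+^2\ge su_i/m-2Z_s\sqrt{su_i/m}.$$

Hence $\Lambda_i\ge u_i-4\sqrt{u_i}\,\bar Z$ for all $i$. Let $L=\ln(3n/\eta)$. Except with probability $(n+1)e^{-L}$, we have $\bar Z\le\sqrt{2L}$, and then $\Lambda_i\ge u_i-6\sqrt{u_iL}$ for all $i$.

The claim is trivial for providers with $u_i\le64L$. For each other provider, apply (4) with $\mu=u_i-6\sqrt{u_iL}>L$ and $y=(\sqrt\mu-\sqrt L)^2\ge u_i-8\sqrt{u_iL}$. The total failure probability is at most $(2n+1)e^{-L}\le\eta$. □

**Proof of Lemma 9.** The *record* of stock $l$ consists of the number $a_l$ of its unit requests that have arrived, and the value of its odd request if that has arrived. Given the records, the arrival times carry no further information.

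Let $\omega$ list the records by stock, and let $\omega^l$ be this list with entries 1 and $l$ exchanged. Let $\pi_l(\omega)$ be the probability that the observer names the holder of stock $l$. The observer sees the records in uniformly random order, so $\pi_l(\omega^l)=\pi_1(\omega)$. Write $\sigma=\mathbb E[\pi_1]$ for the success probability, and $L_l(\omega)=\mathbb P[\omega^l]/\mathbb P[\omega]$. Then

$$
1-\sigma\ge\sum_{l\ge2}\mathbb E[\pi_l]\ge\sum_{l\ge2}\mathbb E[\pi_1L_l]. \tag{8}
$$

In case (i), $L_l=1$ whenever record $l$ is empty. A stock has at most $2K$ requests, so its record is empty with probability at least $(1-t)^{2K}\ge e^{-4tK}\ge1/k$. Some record $l\ge2$ is therefore empty with probability at least $1-(1-1/k)^{k-1}\ge1/2$. Now (8) gives $1-\sigma\ge\sigma-1/2$, so $1-\sigma\ge1/4$.

In case (ii), write $P_l=\lfloor p_l\rfloor$. If neither stock 1 nor stock $l$ has shown an odd request, then

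$$
L_l=\binom P{a_l}\binom{P_l}{a_1}\Big/\left[\binom P{a_1}\binom{P_l}{a_l}\right].
$$

This is at least 1 when $a_l\le a_1$. When $a_1<a_l\le P/2$, it equals $\prod_{b=a_1}^{a_l-1}\frac{P-b}{P_l-b}$, and each factor is at least $e^{-2\Delta/P}$. In either situation $L_l\ge e^{-Y}$, where $Y=2\Delta(a_l-a_1)_+/P$.

The difference $a_l-a_1$ has mean at most $\Delta t$ and variance at most $3Pt$. With $z=\Delta^2t/P\le(\ln k)/24$, we obtain

$$\mathbb E[Y]\le2z+2\sqrt{3z}\le1+5z.$$

By Markov's inequality, $\mathbb P[Y>4+\ln k]\le1/4$ and $\mathbb P[a_l>P/2]\le4t$. One of the two odd requests arrives with probability at most $2t$. Since $t\le1/24$, we have $L_l\ge e^{-4}/k$ with probability at least $1/2$. Then (8) gives

$$1-\sigma\ge\frac{k-1}{k}\,e^{-4}\big(\sigma-\tfrac12\big)_+\ge\frac{\sigma-1/2}{110},$$

so $1-\sigma\ge1/222$. □

**Proof of Lemma 10.** Every $l\in[2,n]$ lies in $[n_r,n_{r+1})$ for some $r\le h$, and then $\ln l\le2^{r+1}$ and $u_l\ge u_{n_r}$. So $H(y)\le\max_rH_r(y)$, where

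$$H_r(y)=\min\big\{1,\ 2^{r+1}/(\sqrt{u_{n_r}}-\sqrt y)^2\big\}.$$

There are three cases.

1. If $u_{n_r}>9\rho/8$, then $\sqrt{u_{n_r}}-\sqrt y\ge\sqrt{u_{n_r}}/18$ for $y\le\rho$. Hence $H_r(y)=O(H(0))$.
2. If $u_{n_r}\le9\rho/8$ and $r$ is not near, then $2^r>\rho/64$. Hence $H(0)=\Omega(1)$, and again $H_r(y)=O(H(0))$.
3. If $r$ is near, put $z=\rho-y$. Then $(\sqrt{u_{n_r}}-\sqrt y)^2\ge(u_{n_r}-\rho+z)^2/(5\rho)$, so
$$H_r(y)\le\min\Big\{1,\frac{10\rho2^r}{(u_{n_r}-\rho+z)^2}\Big\}\le\frac{40\rho2^r}{(d_r+z)^2}.$$
The right side integrates over $z\ge0$ to $40\rho2^r/d_r$.

Thus $H(y)\le O(H(0))+\sum_{r\text{ near}}H_r(y)$. Integrating over $[0,\rho]$ completes the proof. □
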